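# Fractional Noise Provably Forgets the Initial Condition Exponentially Fast

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dissipative differential equation driven by fractional Brownian motion converges to equilibrium, although its solution is not Markovian. For drifts that are not contractive, the best general bound on the speed has been Hairer's polynomial rate from 2005, whose exponent is below $1/8$. We show that under the same hypotheses the convergence in total variation is exponential, for every Hurst parameter $H\in(0,1)$. The proof borrows anti-correlated noise, and its frequency-domain analysis, from differentially private learning. We split off from the driving noise a sequence of independent kicks, each of which is later cancelled, and show that these kicks alone couple two solutions. For multiplicative noise, the method improves the known polynomial rate to $e^{-ct}$ when $1/3<H<1/2$ and to $\exp(-ct^{2-2H})$ when $H>1/2$.

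## 1 Introduction

A particle in a confining force field, driven by white noise, forgets its starting point exponentially fast. The classical proofs use the Markov property: two copies of the particle repeatedly try to meet, and a failed attempt does not affect the next one.

This argument breaks down when the noise is correlated in time. Hairer (2005) developed an ergodic theory for equations driven by fractional Brownian motion (fBm) and proved convergence at a polynomial rate. Later work carried that rate to multiplicative noise (Fontbona and Panloup, 2017; Deya, Panloup and Tindel, 2019). The faster rates that we know of require the drift to be contractive or nearly so. Is the slow rate **a real effect of the memory in the noise**, or is the convergence **exponential**?

We show that it is exponential in the whole setting of Hairer's theorems.

### 1.1 Problem Setup and Background

We study the equation
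$$dX_t=b(X_t)\,dt+\sigma\,dW_t \tag{1}$$
in $\mathbb R^d$, with $\sigma$ an invertible matrix. The noise $(W_t)_{t\in\mathbb R}$ is a continuous centered Gaussian process with $W_0=0$, stationary increments and i.i.d. coordinates. Its **spectral density** $S$ is defined by
$$\operatorname{Var}\Big(\sum_j c_jW^1_{t_j}\Big)=\int_{\mathbb R}\Big|\sum_jc_je^{i\omega t_j}\Big|^2S(\omega)\,d\omega\qquad\text{whenever }\sum_jc_j=0 .$$
For fBm, $S(\omega)=c_H|\omega|^{-1-2H}$.

**Assumption 1.1.** The drift $b$ is continuous, and there are $K,\kappa,\lambda,C>0$ and $J\ge1$ such that for all $x,y$:

- **(A1)** $\langle b(x)-b(y),x-y\rangle\le\min\{K-\kappa|x-y|^2,\ \lambda|x-y|^2\}$;
- **(A2)** $|b(x)|\le C(1+|x|)^J$.

The expansion rate $\lambda$ is arbitrary, so multi-well drifts such as $x-|x|^2x$ are allowed.

An initial condition $X_0$ is **admissible** if it is conditionally independent of $(W_t)_{t\ge0}$ given $(W_t)_{t\le0}$. These are Hairer's generalized initial conditions, and they include all deterministic points. For solutions $X,Y$ with admissible initial conditions, let $\Delta_t(X,Y)$ be the total variation distance between the laws of the entire future paths $(X_{t+s})_{s\ge0}$ and $(Y_{t+s})_{s\ge0}$.

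**Definition 1.2.** An equation **forgets with exponent $\chi\in(0,1]$** if there are $C,c>0$ such that, for all such $X,Y$ and all $t\ge0$,
$$\Delta_t(X,Y)\le Ce^{-ct^\chi}+\mathbb P(|X_0|>e^{ct})+\mathbb P(|Y_0|>e^{ct}). \tag{2}$$

If $X_0$ and $Y_0$ have a finite moment of some positive order, the last two terms are exponentially small. Taking $Y$ stationary then gives the rate of convergence to equilibrium. We write $\chi_H=\min\{1,2-2H\}$.

The benchmark is the following result.

**Theorem 1.3 (Hairer, 2005).** *Let $W$ be an fBm with $H\ne1/2$. Suppose Assumption 1.1 holds and $b$ has a derivative of polynomial growth, which is bounded if $H>1/2$. Then solutions converge in total variation to a unique stationary solution at rate $O(t^{-\gamma})$. Here $\gamma$ is any number below $\sup_{\alpha<H}\alpha(1-2\alpha)\le1/8$.*

### 1.2 Motivation

**Rates beyond contractive drifts.** Panloup and Richard (2020) obtain the rate $\exp(-ct^\gamma)$ for $\gamma<\frac23(1-H)$ when the drift is nowhere expansive. Li and Sieber (2022) obtain an exponential rate when the expansion is sufficiently weak. Neither result covers a double well of arbitrary depth. In discrete time, Varvenne (2019) proves polynomial rates for a broad class of recursions with polynomially decaying memory.

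**The cost of a failed coupling.** Hairer's coupling modifies the Wiener process underlying the fBm. Each modification affects the whole future of the noise. Keeping two solutions together therefore needs further modifications forever, and a failure forces a long wait before the next attempt.

**Our approach.** Choquette-Choo, Dvijotham, Pillutla, Ganesh, Steinke and Thakurta (2023) study gradient descent with stationary noise of spectral density $|B(\omega)|^2$. They measure how well the noise hides a perturbation by a frequency-domain sensitivity, which weights frequency $\omega$ by $1/|B(\omega)|^2$. They find that the best noise subtracts what it added earlier, in a way tuned to the contraction of the dynamics. Such noise hides a perturbation while accumulating very little.

Convergence to equilibrium also asks the noise to hide something, namely the initial condition. We cannot design the noise here, but we can look inside it for a component of this kind. We write
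$$W_t=R_t+\varepsilon\sum_{k\ge0}\varphi(t-kL)\,\xi_k , \tag{3}$$
where $\varphi$ is a bump supported in $[0,L]$ and the $\xi_k$ are standard Gaussian vectors, independent of each other and of $R$. A sensitivity bound shows that this is possible.

All the memory of $W$ now lies in $R$, which the two solutions share. The drift erases the effect of the rise of each bump, so its fall acts as a fresh kick. Each bump ends inside its own block, so a failed attempt leaves no trace in the later noise.

Several other ingredients are borrowed:

- Noise that exactly cancels its previous value is the anti-PGD noise of Orvieto et al. (2022).
- Splitting a Gaussian process along its spectrum is a standard device; see, e.g., Feldheim and Feldheim (2015).
- Given $R$, the solution is a Markov chain in a random environment, to which we apply a drift and minorization argument (cf. Lovas and Rásonyi, 2021).
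- Deriving minorization from robust controllability follows Shirikyan (2017).

### 1.3 Our Contributions

**Exponential convergence for additive noise.** We replace the rate of Theorem 1.3 by $e^{-ct}$, which is optimal up to the value of $c$ (§2.2). For Lipschitz drifts, the result needs only a lower bound on $S$ and no decay of correlations.

**Faster convergence for multiplicative noise.** We improve the rate of Deya, Panloup and Tindel (2019) over their whole range $H\in(1/3,1)$ (§3).

| Noise | Setting | Earlier rate | This work |
|---|---|---|---|
| Additive | $H<1/2$ | $t^{-\gamma}$, $\gamma$ as in Theorem 1.3 | $e^{-ct}$ |
| Additive | $H>1/2$, Lipschitz $b$ | $t^{-\gamma}$, $\gamma<1/8$ | $e^{-ct}$ |
| Additive | $H>1/2$, polynomial growth | $e^{-ct^\gamma}$, $\gamma<\frac23(1-H)$, for non-expansive $b$ | $e^{-ct^{2-2H}}$ |
| Multiplicative | $1/3<H<1/2$ | $t^{-\gamma}$, $\gamma<1/8$ | $e^{-ct}$ |
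| Multiplicative | $H>1/2$ | $t^{-\gamma}$, $\gamma<1/8$ | $e^{-ct^{2-2H}}$ |

## 2 Analysis for Additive Noise

### 2.1 Conceptual Overview: Discrete Time

The mechanism is easiest to see for the recursion
$$X_{t+1}=X_t+\eta\, b(X_t)+w_t. \tag{4}$$
Here $(w_t)_{t\in\mathbb Z}$ is a stationary centered Gaussian sequence with i.i.d. coordinates and spectral density $|B(\omega)|^2/2\pi$. Admissibility refers to the past $(w_t)_{t<0}$. For $b=-\nabla F$, this is gradient descent with correlated noise on a possibly nonconvex objective.

**Theorem 2.1.** *Let $b$ be $\Lambda$-Lipschitz and satisfy (A1), and let $0<\eta\le\kappa/\Lambda^2$. If $|B(\omega)|^2\ge c_0|1-e^{i\omega}|^2$ for some $c_0>0$, then (4) forgets with exponent $1$.*

*Proof sketch.* The spectral bound lets us write $w_{2k}=r_{2k}+a_k$ and $w_{2k+1}=r_{2k+1}-a_k$, with i.i.d. Gaussian $a_k$ independent of $r$. Then
$$X_{2k+2}=y+\eta\, b(y+a_k)+r_{2k+1},\qquad y=X_{2k}+\eta\, b(X_{2k})+r_{2k}.$$
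The kick has been cancelled, but it survives inside the drift. The map $a\mapsto b(y+a)$ is Lipschitz and, by (A1), onto. This bounds the conditional law of $X_{2k+2}$ from below by a multiple of Lebesgue measure on a ball. Two solutions at bounded distance thus have a fixed chance of meeting every two steps, whatever $r$ is. The full proof is in §B. ∎

The theorem covers the family $|B(\omega)|^2=|1-\nu-e^{i\omega}|$ of Choquette-Choo et al. for every $\nu\in[0,1)$, as well as anti-PGD. They show that $\nu=0$ and anti-PGD have infinite sensitivity, so these noises cannot hide a single uncancelled kick. They can hide a cancelled one, and that suffices.

### 2.2 Convergence to Equilibrium in Continuous Time

**Theorem 2.2.** *Suppose Assumption 1.1 holds.*

**(a)** *Suppose $\sup_{|x-y|\le1}|b(x)-b(y)|<\infty$, and $S(\omega)\ge c_0(1+\omega^2)^{-m_0}$ for some $c_0,m_0>0$. Then (1) forgets with exponent $1$.*

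**(b)** *If $W$ is an fBm with $H\in(0,1)$, then (1) forgets with exponent $\chi_H$.*

*In both cases there is a stationary solution $Y$ with admissible initial condition. Its law is unique, and $\mathbb E|Y_0|<\infty$.*

The proof is in §C. Every fBm satisfies the spectral bound with $m_0=2$. Part (a) therefore covers Theorem 1.3 for $H>1/2$, and part (b) covers it for $H<1/2$. By Markov's inequality, **under the hypotheses of Theorem 1.3,**
$$\Delta_t(X,Y)\le C(1+\mathbb E|X_0|)\,e^{-ct}.$$

**Optimality.** Take $b(x)=-x$ and two distinct starting points $x,y$. The two laws at time $t$ are Gaussian with the same bounded covariance, and their means differ by $e^{-t}(x-y)$. Their distance is at least a constant times $e^{-t}$, so no rate faster than exponential holds in general.

**Why the kicks must cancel.** Independent kicks that are never withdrawn contribute variance of order $t$ to $W_t$. An fBm with $H<1/2$ has variance $t^{2H}$, so it has no such component.

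**Compatibility with long memory.** The correlations of the stationary solution can still decay polynomially, because the solution remembers $R$. The theorem concerns only its memory of $X_0$.

## 3 Convergence for Multiplicative Noise

We now let the noise coefficient depend on the state:
$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t. \tag{5}$$
The equation is understood in the rough path sense, with the canonical lift of an fBm $W$. For $H>1/2$ this is the Young equation. We use the hypotheses of Deya, Panloup and Tindel (2019).

**Assumption 3.1.** The drift $b$ is $C^3$ with bounded derivatives of orders $1$ to $3$, and $\langle b(x),x\rangle\le K-\kappa|x|^2$ for some $K,\kappa>0$. The coefficient $\sigma$ is $C^4$ and is bounded together with its first four derivatives. It is invertible everywhere, with bounded inverse.

**Theorem 3.2.** *Under Assumption 3.1, for every $H\in(1/3,1)$, equation (5) forgets with exponent $\chi_H$. If $X_0$ is admissible and has a finite moment of some positive order, its distance $\Delta_t$ to the stationary solution is $O(\exp(-ct^{\chi_H}))$ for some $c>0$.*

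One kick no longer steers the solution to a chosen point. We instead raise several bumps slowly and let them fall in quick succession. The proof is in §D.

## 4 Conclusion

Under Hairer's hypotheses, the memory of fractional noise does not prevent exponential convergence to equilibrium. A small anti-correlated component of the noise is enough to erase the initial condition.

For $H>1/2$ with superlinear drift or multiplicative noise, we prove only a stretched exponential rate, and we do not know whether the exponent $2-2H$ is sharp. We have not optimized the dependence of the constants on the dimension.

# Appendix

Section A gives the tools shared by the three proofs in §B–D. Section E proves the concentration bound for fBm used in §C and §D. We write $\mathbb B(A)$ for the closed ball of radius $A$ about the origin, and $\hat g(\omega)=\int g(t)e^{-i\omega t}dt$.

## A Splitting and Coupling

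### A.1 Extracting Anti-Correlated Noise

For a smooth function $\varphi:\mathbb R\to\mathbb R$ supported in $[0,L]$, define its sensitivity by
$$\gamma(\varphi)^2=\frac1\pi\sup_\omega\frac{(1+\omega^2)\,|\hat\varphi(\omega)|^2}{S(\omega)}.$$
It is finite when $S(\omega)\ge c_0(1+\omega^2)^{-m_0}$, because $\hat\varphi$ decays faster than any power.

**Lemma A.1.** *Let $L\ge1$, let $\varphi^1,\dots,\varphi^m$ be such functions, and suppose $\varepsilon^2\sum_i\gamma(\varphi^i)^2\le1$. Then $W$ can be realized as*
$$W=R+\sum_{k\ge0}h_k,\qquad h_k(t)=\varepsilon\sum_{i=1}^m\varphi^i(t-kL)\,\xi_{k,i},$$
*where $R$ is continuous and the $\xi_{k,i}\sim\mathcal N(0,I_d)$ are i.i.d. and independent of $R$.*

*Proof.* It suffices to treat one coordinate. Take finitely many times $t_j$ and reals $c_j$ with $\sum_j c_j=0$, and put $g(s)=\sum_jc_j\varphi^i(t_j-s)$. Since $g(s)^2\le2\int_s^{s+1}(g^2+g'^2)$, Plancherel's theorem gives
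$$\sum_{k\ge0}g(kL)^2\le\frac1\pi\int(1+\omega^2)|\hat\varphi^i(\omega)|^2\Big|\sum_jc_je^{i\omega t_j}\Big|^2d\omega\le\gamma(\varphi^i)^2\operatorname{Var}\Big(\sum_jc_jW_{t_j}\Big).$$
The restriction $\sum_j c_j=0$ can be removed by adding the time $0$, where $W$ and all the bumps vanish. Hence
$$\operatorname{Cov}(W_s,W_t)-\varepsilon^2\sum_{k\ge0}\sum_i\varphi^i(s-kL)\varphi^i(t-kL)$$
is a positive semidefinite kernel. Let $R$ be a centered Gaussian process with this covariance, independent of $\xi$. Then $R+\sum_k h_k$ has the finite-dimensional laws of $W$. It has a continuous modification, and therefore so does $R$. ∎

### A.2 The Coupling

Call $[kL,(k+1)L]$ **block $k$**. The state at the end of block $k$ is a function of $R$, the state at its start, and $\xi_k=(\xi_{k,i})_i$. Fix $p\in(0,1)$. For two solutions sharing $R$, call block $k$ an **opportunity** if the laws of their end states, given $R$ and their respective starting states, are at total variation distance at most $1-p$.

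**Lemma A.2.** *Any two solutions with admissible initial conditions have a coupling with the following properties. They share $R$. Each uses an i.i.d. standard Gaussian sequence, $\xi$ or $\xi'$, independent of $(R,X_0,Y_0)$. For $t\ge2nL$,*
$$\Delta_t(X,Y)\le(1-p)^{n/4}+\mathbb P(\text{fewer than } n/4 \text{ of the blocks } n\le k<2n \text{ are opportunities}).$$

*Proof.* Sample $R$. It agrees with the noise on $t\le0$, so we can draw $X_0$ and $Y_0$ from their conditional laws given this past.

Now proceed block by block. If the two states agree, take $\xi_k'=\xi_k$. Otherwise draw the two end states from a maximal coupling, and then draw $\xi_k$ and $\xi_k'$ from their conditional laws given the respective end states. In either case, each of $\xi_k,\xi_k'$ is standard Gaussian given everything sampled before block $k$. By admissibility, both solutions then have the correct laws.

Once the states agree at a block boundary, the paths agree forever. At each opportunity they meet with conditional probability at least $p$. So the probability of $n/4$ or more opportunities without a meeting is at most $(1-p)^{n/4}$. ∎

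We always take $n=\lfloor t/2L\rfloor\ge1$. Smaller values of $t$ are absorbed in the constant of (2).

### A.3 Finding and Counting Opportunities

**Lemma A.3.** *Let $F:\mathbb B(A)\subset\mathbb R^d\to\mathbb R^d$ be $\Lambda$-Lipschitz.*

*(i) If $\langle F(a)-z,a\rangle\le0$ whenever $|a|=A$, then $z$ is in the image of $F$.*

*(ii) If the image of $F$ contains $\mathbb B(\delta)$, then $\operatorname{Leb}(F^{-1}(E))\ge\Lambda^{-d}\operatorname{Leb}(E\cap\mathbb B(\delta))$ for every Borel set $E$.*

*Proof.* (i) Otherwise Brouwer's theorem gives a fixed point of $a\mapsto A(F(a)-z)/|F(a)-z|$. At that point $|a|=A$ and $\langle F(a)-z,a\rangle>0$.

(ii) The set $F(F^{-1}(E))$ contains $E\cap\mathbb B(\delta)$, and $F$ increases Lebesgue measure by a factor of at most $\Lambda^d$. ∎

We also use two elementary bounds. If nonnegative sequences satisfy $V_{k+1}\le\theta V_k+g_k$ with $0<\theta<1$, then
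$$\sum_{k=n}^{2n-1}V_k\le\frac1{1-\theta}\Big(\theta^nV_0+\sum_{k<2n}g_k\Big). \tag{6}$$
If $\zeta_k$ are i.i.d. with $\mathbb Ee^{\zeta_0}\le2$, then Markov's inequality gives
$$\mathbb P\Big(\sum_{k<2n}\zeta_k>2n\Big)\le(2/e)^{2n}. \tag{7}$$

## B Proof for Discrete Time

We prove Theorem 2.1, using blocks of length $L=2$.

**Splitting.** For every finitely supported real sequence $(c_t)$,
$$\sum_{k\ge0}(c_{2k}-c_{2k+1})^2\le\frac1{2\pi}\int_{-\pi}^{\pi}\Big|\sum_tc_te^{i\omega t}\Big|^2|1-e^{i\omega}|^2d\omega\le c_0^{-1}\operatorname{Var}\Big(\sum_tc_tw^1_t\Big).$$
As in Lemma A.1, for $\varepsilon^2\le c_0$ we may write $w_{2k}=r_{2k}+a_k$ and $w_{2k+1}=r_{2k+1}-a_k$ for $k\ge0$, and $w_t=r_t$ for $t<0$. The $a_k\sim\mathcal N(0,\varepsilon^2I)$ are i.i.d. and independent of $r$. Decrease $\varepsilon$ so that $\mathbb Ee^{|a_0|}\le2$. Lemma A.2 applies with the same proof.

**Staying near a reference solution.** Put $T(x)=x+\eta b(x)$. Since $\kappa\le\Lambda$, we have $\eta\kappa\le1$, and (A1) gives $|Tx-Ty|^2\le(1-\eta\kappa)|x-y|^2+2\eta K$. Hence
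$$|Tx-Ty|\le\theta|x-y|+D,\qquad\theta=1-\eta\kappa/2,\quad D=\sqrt{2\eta K}.$$
Let $Z$ solve (4) with noise $r$ and $Z_0=0$. Then $V_k=|X_{2k}-Z_{2k}|$ satisfies $V_{k+1}\le\theta V_k+2D+2|a_k|$.

Suppose $|X_0|\le\theta^{-n}$ and $\sum_{k<2n}|a_k|\le2n$. By (6), at most $n/8$ indices $k\in[n,2n)$ have $V_k>G:=8(4D+5)/(1-\theta)$. The same holds for $Y$.

**Minorization.** Suppose $V_k\le G$, and let $y=TX_{2k}+r_{2k}$. As a function of $a_k=a$, the difference $X_{2k+2}-Z_{2k+2}$ equals
$$F(a)=\eta\big(b(y+a)-b(y)\big)+Ty-TZ_{2k+1},\qquad\text{where }|Ty-TZ_{2k+1}|\le G+2D.$$
For $|z|\le1$ and $|a|=A$, we get $\langle F(a)-z,a\rangle\le\eta(K-\kappa A^2)+(G+2D+1)A$. This is negative for a large constant $A$.

The map $F$ is $\eta\Lambda$-Lipschitz, and the density of $a_k$ is bounded below on $\mathbb B(A)$. By Lemma A.3, the law of the end state dominates a fixed positive multiple of Lebesgue measure on $Z_{2k+2}+\mathbb B(1)$. So, for a fixed $p>0$, block $k$ is an opportunity whenever both solutions start within $G$ of $Z_{2k}$. Lemma A.2 and (7) now give (2) with $\chi=1$. ∎

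## C Proof for Additive Noise

We prove Theorem 2.2 in five parts.

### C.1 Part 1: Deterministic Estimates

For a continuous driver $w$, consider $x_t=x_s+\int_s^tb(x_u)\,du+w_t-w_s$. Local solutions exist by Peano's theorem. Enlarge $K$ so that $D:=\sqrt{K/\kappa}\ge1$.

Let $\rho$ be the difference of two solutions whose drivers differ by a $C^1$ path $h$. Then $\rho$ is $C^1$. By (A1), we have $|\rho|'\le\lambda|\rho|+|h'|$ where $\rho\neq0$. Where $|\rho|>D$, we also have
$$|\rho|'\le K/|\rho|-\kappa|\rho|+|h'|\le-\kappa(|\rho|-D)+|h'|.$$
Gronwall's lemma, applied to $|\rho|$ and to $(|\rho|-D)_+$, gives for $s\le t$
$$|\rho_t|\le e^{\lambda(t-s)}\Big(|\rho_s|+\int_s^t|h'|\Big), \tag{8}$$
$$|\rho_t|\le e^{-\kappa(t-s)}|\rho_s|+D+\int_s^t|h'|. \tag{9}$$

Fix an integer $L\ge2+\kappa^{-1}\log117$. The path $y_t=w_t-w_s$ is a solution with driver $w-\int b(y)$. Comparing $x$ with $y$ in (9) and using (A2), we get for $s\le t\le s+L$
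$$|x_t|\le e^{-\kappa(t-s)}|x_s|+C\Big(1+\sup_{s\le u\le s+L}|w_u-w_s|\Big)^J. \tag{10}$$
Solutions are unique by (8) and global by (10). By Arzelà–Ascoli and uniqueness, they depend continuously on the starting point and the driver.

### C.2 Part 2: Choice of the Bump

Let $Q\ge D$ be a constant, specified in Part 4, and put $\tau=D/Q$. Choose a smooth $\varphi$ supported in $[0,L]$ that increases from $0$ to $1$ on $[0,1]$, equals $1$ on $[1,L-\tau]$, and decreases to $0$ on $[L-\tau,L]$.

Lemma A.1 gives (3) for all small $\varepsilon$. Put $a_k=\varepsilon\sigma\xi_k$, and take $\varepsilon$ small enough that $\mathbb Ee^{|a_0|}\le2$.

Let $Z$ be the solution with driver $\sigma R$ and $Z_0=0$. Call block $k$ **good** if
$$|b(Z_t+z)-b(Z_t)|\le Q\qquad\text{for all } t \text{ in the block and all } |z|\le7D.$$

### C.3 Part 3: Minorization

**Proposition C.1.** *There is a constant $p>0$ such that a good block is an opportunity whenever both solutions start it within $112D$ of $Z$.*

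*Proof.* Shift time so that the block is $[0,L]$. Let $|a|\le4D$, and let $x$ be a solution with driver $\sigma R+\varphi a$. Put $\rho=x-Z$, and suppose $|\rho_0|\le112D$. We apply (9) three times:

- After the rise, $|\rho_1|\le117D$.
- After the plateau, $|\rho_{L-\tau}|\le117De^{-\kappa(L-2)}+D\le2D$.
- Throughout the fall, $|\rho_t|\le7D$.

Let $F(a)=\rho_L$. Since the block is good,
$$|F(a)+a|=\Big|\rho_{L-\tau}+\int_{L-\tau}^L\big(b(Z_t+\rho_t)-b(Z_t)\big)dt\Big|\le2D+\tau Q=3D.$$
Thus $\langle F(a)-z,a\rangle\le0$ for $|a|=4D$ and $|z|\le D$. By (8), $F$ is $2e^{\lambda L}$-Lipschitz.

Let $m_*>0$ be the minimum of the density of $a_k$ on $\mathbb B(4D)$. By Lemma A.3, the law of the end state dominates $m_*(2e^{\lambda L})^{-d}$ times Lebesgue measure on $Z_L+\mathbb B(D)$. This measure is the same for both solutions, and its mass does not depend on $R$ or $k$. ∎

### C.4 Part 4: Counting Opportunities

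By (9), $V_k=|X_{kL}-Z_{kL}|$ satisfies $V_{k+1}\le V_k/2+D+2|a_k|$. Suppose that
$$|X_0|\le2^n\qquad\text{and}\qquad\sum_{k<2n}|a_k|\le2n. \tag{11}$$
Then (6) gives $\sum_{k=n}^{2n-1}V_k\le14Dn$. So at most $n/8$ of these indices have $V_k>112D$. The same holds for $Y$. By (7), Proposition C.1 and Lemma A.2, it remains to show that at most $n/2$ of the first $2n$ blocks fail to be good.

**Case (a).** Take $Q=\max\{D,\ \sup_{|x-y|\le7D}|b(x)-b(y)|\}$, which is finite. Every block is then good, and (2) follows with $\chi=1$.

**Case (b).** Let $N_j=\sup_{j\le t\le j+1}|W_t-W_j|$. It has Gaussian tails, so $\ell=\log\mathbb Ee^{N_0}$ is finite. By Lemma E.1,
$$\sum_{j<2nL}N_j\le(2L\ell+1)n \tag{12}$$
except with probability $\exp(-cn^{\chi_H})$.

Let $O_k$ be the supremum of $|\sigma(R_t-R_{kL})|$ over block $k$. Then $O_k\le|a_k|+\|\sigma\|\sum_{j=kL}^{(k+1)L-1}N_j$. Taking $J$-th roots in (10), we find that $U_k=|Z_{kL}|^{1/J}$ satisfies
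$$U_{k+1}\le2^{-1/J}U_k+C(1+O_k),\qquad\sup_{\text{block }k}|Z_t|^{1/J}\le U_k+C(1+O_k).$$
Since $U_0=0$, the events (11) and (12) imply
$$\sum_{k<2n}\ \sup_{\text{block }k}|Z_t|^{1/J}\le C_*n.$$
The constant $C_*$ does not depend on $Q$, $\tau$ or $\varepsilon$. Hence $|Z_t|\le(2C_*)^J$ throughout all but $n/2$ of these blocks. Those blocks are good if we take
$$Q=\max\Big\{D,\ 2\sup\big\{|b(x)|:|x|\le(2C_*)^J+7D\big\}\Big\}.$$
This proves (2) with $\chi=\chi_H$.

### C.5 Part 5: The Stationary Solution

We use the Krylov–Bogoliubov argument, as Hairer does. Start a solution from $0$ at time $-s$, and let $\mu_s$ be the joint law of its value at time $0$ and $W$. Iterating (10) bounds the first moment of this value uniformly in $s$. So the averages $n^{-1}\int_0^n\mu_s\,ds$ have a weak limit point $\mu$, whose first marginal has a finite first moment.

The map $(x,w)\mapsto(x_t,\ w_{t+\cdot}-w_t)$ is continuous and sends $\mu_s$ to $\mu_{s+t}$. It therefore preserves $\mu$.

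Write $W_-$ and $W_+$ for the past and future of the noise. Admissibility is the identity
$$\mathbb E[f(X_0,W_-)\,g(W_+)]=\mathbb E\big[f(X_0,W_-)\,\mathbb E(g(W_+)\mid W_-)\big]$$
for bounded continuous $f,g$. It holds for each $\mu_s$. It passes to $\mu$ because the law of $W$ is fixed, and the conditional expectation can be approximated in $L^1$ by bounded continuous functions.

This gives the stationary solution. Its law is unique, because the right side of (2) tends to $0$ for any two admissible initial conditions. ∎

## D Proof for Multiplicative Noise

### D.1 Setup and Cited Results

Fix $\alpha$ with $1/3<\alpha<\min\{H,1/2\}$. For a weakly geometric $\alpha$-Hölder rough path $\mathbf w=(w,\mathbb W)$, let $N_j(\mathbf w)=\|w\|_\alpha+\|\mathbb W\|_{2\alpha}^{1/2}$, with Hölder norms taken on $[j,j+1]$. We use three published results.

- **(R1) Lyapunov bound** (Deya, Panloup and Tindel, 2019). Under Assumption 3.1, equation (5) has a unique solution $y$ for every such driver. Moreover, $|y_1|^2\le\theta_0|y_0|^2+C(1+N_0(\mathbf w))^\mu$, where $\theta_0\in(0,1)$, $C$ and $\mu\ge1$ do not depend on $y_0$ or $\mathbf w$.
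- **(R2) Continuity** (Friz and Victoir, 2010, Ch. 10). For $C_b^3$ vector fields, the solution in the uniform norm is a Lipschitz function of the driver in the inhomogeneous $1/\alpha$-variation distance, on sets of drivers with bounded $1/\alpha$-variation. The constant does not depend on the starting point or the time interval.
- **(R3) The lift of fBm** (Friz and Victoir, 2010, Ch. 15). On compact intervals, the lifts of the dyadic piecewise linear approximations of $W$ converge in probability, in the $\alpha$-Hölder rough path metric, to the canonical lift $\mathbf W$. The norm $N_0(\mathbf W)$ has Gaussian tails.

The drift is unbounded, but this does not obstruct (R2). Apply (R1) to the driver stopped at time $t\le1$, and run the flow of the Lipschitz field $b$ backwards from time $1$ to time $t$. This bounds $\sup_{t\le1}|y_t|$ in terms of $|y_0|$ and $N_0(\mathbf w)$. So we may cut off $b$ whenever these are bounded.

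For a Lipschitz path $h$, the translate $\mathbf w+h$ is defined by Riemann–Stieltjes cross integrals. Bounding those integrals directly gives
$$N_j(\mathbf w+h)\le C_0\Big(N_j(\mathbf w)+\sup_{[j,j+1]}|h'|\Big). \tag{13}$$
Put $V(x)=|x|^{2/\mu}$ and $\theta=\theta_0^{1/\mu}$. By (R1) and (13), a solution driven by $\mathbf w+h$ satisfies
$$V(y_{j+1})\le\theta V(y_j)+C_1\Big(1+N_j(\mathbf w)+\sup_{[j,j+1]}|h'|\Big). \tag{14}$$

Let $\ell=\log\mathbb Ee^{N_0(\mathbf W)}$, and define
$$M=2C_0\Big(\frac{2\ell}{1-\theta}+3\Big),\qquad C_2=\frac{1+C_1(2\ell+3)}{1-\theta},\qquad A=1+\Big(1+\frac{2C_1}{1-\theta}+\frac{C_1M}{\theta}\Big)^{\mu/2}.$$

### D.2 Part 1: Choice of the Bumps

We choose the remaining parameters in the order $\delta,m,e_0,L,\tau,\varepsilon$.

**Controls.** For $v\in\mathbb B(A)$ and $s\in[0,1]$, let $u_v(s)=-\sigma((1-s)v)^{-1}v$. Let $\Psi^v_s$ be the flow of $y'=\sigma(y)u_v(s)$. Then $\Psi_s^v(v)=(1-s)v$, so $\Psi_1^v$ vanishes only at $v$. By compactness,
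$$\delta:=\tfrac14\min\big\{|\Psi_1^v(x)|:\ |v|=A,\ |x|\le A-1\big\}>0.$$

For $a=(a_1,\dots,a_m)\in(\mathbb R^d)^m$, let $E_a$ apply the time-one flows of the fields $-\sigma(\cdot)a_1,\dots,-\sigma(\cdot)a_m$ in that order. Put $a_i(v)=-u_v(i/m)/m$, a Lipschitz function of $v$. Then $E_{a(v)}$ is the flow for a piecewise constant approximation of $u_v$. By Gronwall's lemma, we can fix $m$ large and then $e_0>0$ small so that
$$|E_{a(v)+e}(x)-\Psi_1^v(x)|\le2\delta\qquad\text{for }|v|\le A,\ |x|\le A-1,\ |e|\le e_0. \tag{15}$$
Let $\mathcal A$ be the compact set of these controls $a(v)+e$.

**Slow rise.** Choose an integer $L\ge2$ such that $8C_2L\theta^{L-1}\le1$, and such that $2\sum_i|a_i|\le L-1$ for all $a\in\mathcal A$.

For $\tau\in(0,1)$, split the window $[L-1,L-1+\tau]$ into $m$ equal intervals. Let $\varphi^i$ be a smooth function supported in $[0,L]$ with the following shape. It increases from $0$ to $1$ on $[0,L-1]$ with slope at most $2/(L-1)$. It then stays at $1$ until the $i$-th interval, decreases to $0$ within it, and stays at $0$.

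Write $h^a=\sum_i\varphi^ia_i$. For $a\in\mathcal A$, we have $|(h^a)'|\le1$ on $[0,L-1]$.

**Fast fall.** We claim that for small $\tau$, every solution driven by $\mathbf w+h^a$ satisfies
$$|y_{L-1+\tau}-E_a(y_{L-1})|\le\delta\qquad\text{if }a\in\mathcal A,\ |y_{L-1}|\le A-1,\ N_{L-1}(\mathbf w)\le M. \tag{16}$$

To see this, view the equation on the window as driven by the joint lift of $(t,\mathbf w,h^a)$, with vector fields $(b,\sigma,\sigma)$. The driver $(0,0,h^a)$ produces exactly $E_a$. The total variation of $h^a$ on the window is $\sum_i|a_i|$, which does not depend on $\tau$. So the cross integrals of $h^a$ against $(t,w)$ have variation $O(\tau^\alpha)$, and the two drivers are at distance $O(\tau^\alpha)$, uniformly.

Cut off $b$ outside a ball containing the unit neighborhood of all the trajectories driven by $(0,0,h^a)$ from $\mathbb B(A-1)$. For small $\tau$, (R2) shows that the solution stays in this ball and satisfies (16).

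**Splitting.** Apply Lemma A.1 to $\varphi^1,\dots,\varphi^m$, with $\varepsilon$ so small that also $\mathbb E\exp(L\sup|h_0'|)\le2$. Put $\mathbf R=\mathbf W-\sum_kh_k$. By (R3) and the continuity of translation, $\mathbf R$ is the limit of the piecewise linear lifts of $R$. It is therefore a function of $R$ alone, and both drivers in Lemma A.2 are translates of it.

Call block $k$ **good** if
$$\Gamma_k(\mathbf R):=\sum_{j=0}^{L-1}\theta^{L-1-j}N_{kL+j}(\mathbf R)\le M.$$

### D.3 Part 2: Minorization

**Proposition D.1.** *There is a constant $p>0$ such that a good block is an opportunity whenever both starting states satisfy $V\le8C_2L$.*

*Proof.* Shift the block to $[0,L]$. Fix a starting state as in the statement and $|e|\le e_0$. For $v\in\mathbb B(A)$, let $y$ be driven by $\mathbf R+h^{a(v)+e}$. Put $x(v)=y_{L-1}$ and $F(v)=y_{L-1+\tau}$.

Each $N_j(\mathbf R)$ in the block is at most $M\theta^{-L}$. So by (R2), both $x$ and $F$ are Lipschitz, with a constant that is uniform over all these choices. Iterating (14) gives
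$$V(x(v))\le1+\frac{2C_1}{1-\theta}+\frac{C_1M}{\theta},$$
that is, $|x(v)|\le A-1$. Then (15) and (16) give $|F(v)-\Psi_1^v(x(v))|\le3\delta$.

Consider the homotopy $G_s(v)=\Psi_s^v(x(v))-\Psi_s^v(v)$. It does not vanish on $|v|=A$, because $x(v)\ne v$ there and flows are injective. The map $G_0(v)=x(v)-v$ has degree $(-1)^d$ at the origin. Hence so does $G_1(v)=\Psi_1^v(x(v))$.

On the sphere $|v|=A$ we have $|G_1|\ge4\delta$. So $F-z$ also has nonzero degree for every $|z|<\delta$. The image of $F$ is compact, so it contains $\mathbb B(\delta)$.

Now draw $v$ and $e$ independently and uniformly from their balls. By Lemma A.3(ii), the law of $y_{L-1+\tau}$ dominates a fixed positive multiple of Lebesgue measure on $\mathbb B(\delta)$. The vector $a(v)+e$ has bounded support and bounded density. Its law is therefore at most a constant times the Gaussian law of $\varepsilon\xi_k$. So the same lower bound holds under the true noise, with a smaller constant.

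This applies to both starting states. After time $L-1+\tau$ the bumps vanish, and both solutions follow the same flow to the end of the block. This cannot increase their total variation distance. ∎

### D.4 Part 3: Counting Opportunities

Apply Lemma E.1 with the weights in $\Gamma_k$, and apply (7). Except with probability $Ce^{-cn^{\chi_H}}$,
$$\sum_{k<2n}\Gamma_k(\mathbf W)\le\frac{2n\ell}{1-\theta}+n\qquad\text{and}\qquad\sum_{k<2n}L\sup|h_k'|\le2n.$$
By (13), $\sum_{k<2n}\Gamma_k(\mathbf R)\le Mn/2$. So at most $n/2$ of these blocks are not good.

Lemma E.1 also gives $\sum_{j<2nL}N_j(\mathbf W)\le(2L\ell+1)n$, with an exceptional probability of the same form. If in addition $V(X_0)\le\theta^{-nL}$, then (14) with $h=0$ and (6) give
$$\sum_{j=nL}^{2nL-1}V(X_j)\le C_2nL.$$
So at most $n/8$ indices $k\in[n,2n)$ have $V(X_{kL})>8C_2L$. The same holds for $Y$, whose driver is also an fBm. At least $n/4$ opportunities remain, and Lemma A.2 gives (2) with $\chi=\chi_H$.

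Finally, a stationary solution $Y$ with admissible initial condition exists by Deya, Panloup and Tindel (2019). Iterating (14), we have for every $q>0$ and $j\ge1$
$$\mathbb E[V(Y_0)\wedge q]=\mathbb E[V(Y_j)\wedge q]\le\mathbb E[(\theta^jV(Y_0))\wedge q]+\frac{C_1(1+\ell)}{1-\theta}.$$
Let $j\to\infty$ and then $q\to\infty$. This shows that $Y_0$ has a finite moment of order $2/\mu$, which gives the last claim of Theorem 3.2. ∎

## E Technical Lemma: Concentration for Fractional Noise

We use the following Gaussian Hölder inequality (Chen, Dafnis and Paouris, 2015). Let $G_0,\dots,G_{n-1}$ be jointly Gaussian centered vectors. Suppose their joint covariance is at most $q$ times its block-diagonal part. Then $\mathbb E\prod_jf_j(G_j)\le\prod_j(\mathbb Ef_j(G_j)^q)^{1/q}$ for all measurable $f_j\ge0$.

**Lemma E.1.** *Let $W$ be an fBm. Let $N_j\ge0$ be a fixed measurable functional of $(W_{j+s}-W_j)_{0\le s\le1}$, with $\ell=\log\mathbb Ee^{N_0}<\infty$. For all weights $c_j\in[0,1]$ and all $x>0$,*
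$$\mathbb P\Big(\sum_{j<n}c_jN_j>\ell\sum_{j<n}c_j+x\Big)\le\exp\Big(-\frac{x}{C_H\,n^{1-\chi_H}}\Big).$$

*Proof.* We first bound the correlations between unit intervals. Let $g_j$ be a step function supported in $[j,j+1]$, and put $I_j=\int g_j\,dW^1$. Then $\operatorname{Var}I_j=c_H\int|\hat g_j|^2|\omega|^{1-2H}d\omega$. We claim that
$$\int\frac{|\hat g_j(\omega)|^2}{1+\omega^2}\,d\omega\le C\operatorname{Var}I_j. \tag{17}$$
For $H\ge1/2$ this holds pointwise in $\omega$. For $H<1/2$, the bound $|\hat g_j|\le\|g_j\|_2$ shows that $[-1,1]$ carries at most a fraction $1/\pi$ of $\int|\hat g_j|^2$. Outside that interval $|\omega|^{1-2H}\ge1$, and (17) follows.

For $|j-k|\ge2$,
$$\operatorname{Cov}(I_j,I_k)=H(2H-1)\iint g_j(s)\,g_k(t)\,|s-t|^{2H-2}\,ds\,dt.$$
Multiply $|s-t|^{2H-2}$ by smooth cutoffs that equal $1$ on the two intervals and vanish outside their $1/4$-neighborhoods. The resulting kernel, and its derivatives $\partial_s$, $\partial_t$ and $\partial_s\partial_t$, have $L^2$ norms at most $C|j-k|^{2H-2}$. Apply Plancherel's theorem and the Cauchy–Schwarz inequality with weight $(1+\omega^2)(1+\omega'^2)$. With (17), this gives
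$$|\operatorname{Cov}(I_j,I_k)|\le C\,|2H-1|\,|j-k|^{2H-2}\sqrt{\operatorname{Var}I_j\,\operatorname{Var}I_k}.$$
For $|j-k|\le1$ we bound the correlation by $1$. Summing, we obtain
$$\operatorname{Var}\sum_{j<n}I_j\le q\sum_{j<n}\operatorname{Var}I_j,\qquad q=C_Hn^{1-\chi_H}\ge1.$$

The coordinates of $W$ are independent. So the Gaussian Hölder inequality applies, with this $q$, to the vectors $G_j$ of dyadic increments of $W$ in $[j,j+1]$ at any fixed resolution. Apply it to $f_j(G_j)=\mathbb E[e^{c_jN_j/q}\mid G_j]$, and refine the resolution. Martingale convergence, Fatou's lemma and Jensen's inequality give
$$\mathbb E\exp\Big(\frac1q\sum_{j<n}c_jN_j\Big)\le\prod_{j<n}\big(\mathbb Ee^{c_jN_j}\big)^{1/q}\le\exp\Big(\frac\ell q\sum_{j<n}c_j\Big).$$
Markov's inequality completes the proof. ∎
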